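\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bka}{\boldsymbol{\kappa}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\At}{\tilde{A}}
\newcommand{\Comp}{\mathcal{C}}
\newcommand{\Part}{\mathcal{P}}
\DeclareMathOperator{\cum}{cum}

\begin{document}

\title{Cutting motifs at the root:\\ A short proof of the motif cumulant resumming theorem}
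\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why does a sum over all the paths in a network reduce to a compact expression in motif cumulants? Hu, Trousdale, Josi\'c and Shea-Brown proved that it does, for motifs with any number of branches, and so expressed the average correlations of a stable linear network at every order. We give a short proof of their resumming theorem. It consists of one finite identity, obtained by cutting each branch after its first piece, followed by a multiplication of series.

The proof assumes only that the series of chain moments and the series of cumulants converge absolutely. The original requirement that the chain cumulants sum to less than one in modulus is not needed. The same argument gives the formulas for networks divided into subpopulations. Separately, we show that the motif cumulants of a graph are ordinary joint cumulants of explicit functions of a random node.
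\end{abstract}

\section{Introduction}

In a network of linearly interacting units, a fluctuation that starts at one node reaches the others along directed paths. Correlations can therefore be written as sums over motifs made of several paths with a common root~\cite{Pernice,Trousdale}. These sums often converge slowly. Hu, Trousdale, Josi\'c and Shea-Brown reorganized them in terms of \emph{motif cumulants}, which in many networks decay much faster than motif frequencies do~\cite{Hu13,Hu14}; see~\cite{Ocker} for a review. The central result is a resumming theorem for motifs with $k$ branches~\cite[Theorem~V.1]{Hu14}. Its case $k=2$ gives the formula for average pairwise coherence~\cite[Theorem~III.1]{Hu14}.

The pairwise formula was first obtained from a matrix identity~\cite[Proposition~4.1]{Hu13}, and was then matched to the combinatorial definition of cumulants by induction~\cite[Appendix~D]{Hu14}. The general proof~\cite[Appendix~E]{Hu14} splits the sum according to which branches have length zero, and resums each part with geometric series. It then puts the parts back together, by lifting partitions of subsets to partitions of $\{1,\dots,k\}$, counting the partitions with a given lift, and applying the binomial theorem. The geometric series argument was later used for single chains in~\cite[Theorem~II.1]{Hu18}. We know of no other proof for general $k$.

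Is this splitting and reassembly necessary? We show that it is not. As in~\cite{Hu14}, we begin by fixing the pieces of a motif that touch the root and summing over the others. However, we do so for one motif at a time, where all sums are finite. A branch that is not grouped with any other at the root then contributes exactly its own chain moment. Written this way, the decomposition is also correct for branches of length zero, and it can be summed over all motifs at once. No subsets, lifts, binomial sums or geometric series appear. For a single branch the argument is the classical derivation of the renewal equation~\cite[Ch.~XIII]{Feller}, which is also familiar from the theory of Boolean cumulants~\cite{SW}.

We first recall the model and illustrate the argument on pairs of nodes. We then state the general result, Theorem~\ref{T:main}, and its version for subpopulations. The complete proof of Theorem~\ref{T:main} is Appendix~\ref{A:main}. It uses only the definition of motif cumulants and the fact that absolutely convergent series can be multiplied term by term.

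\section{Linear stochastic networks}

\subsection{The model}

We use the setting of~\cite{Hu14}. The activities of $N$ nodes satisfy
\begin{equation}\label{E:model}
y_i(t)=x_i(t)+A(t)*\sum_j \bW_{ij}\,y_j(t).
\end{equation}
The $x_i$ are i.i.d.\ stationary processes, $A$ is a real response kernel, and $\bW=w\bW^0$ for an adjacency matrix $\bW^0$. All spectral quantities are taken at frequency zero, so that $\At=\int A(t)\,dt$. We set $g=N\At w$, and call the network \emph{stable} if the spectral radius satisfies $\Psi(\At\bW)<1$.

Coherence of order $k$ is measured by the tensor $\bS_{y[k]}$ of $k$th order joint cumulants of the activities, integrated over time lags. Let $S_{x[k]}$ be the same quantity for a single $x_i$, assumed finite and nonzero. In a stable network, Eq.~\eqref{E:model} is solved in the frequency domain by $\bP=\sum_{n\ge0}(\At\bW)^n$. Since cumulants are multilinear and the $x_i$ are independent,
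\begin{equation}\label{E:prop}
\bS_{y[k]}^{i_1\cdots i_k}=S_{x[k]}\sum_j \bP_{i_1j}\cdots\bP_{i_kj}.
\end{equation}

\subsection{Correlations as sums over motifs}

We write $\langle\cdot\rangle$ for the average of the entries of a vector or tensor, and multiply vectors entrywise. Let
\[
X_n(j)=N^{-n}\sum_i\big((\bW^0)^n\big)_{ij}
\]
be the normalized number of paths of length $n$ that start at node $j$ (nodes may repeat). For $\bn=(n_1,\dots,n_s)$, the \emph{motif moment}
\begin{equation}\label{E:moment}
\mu_\bn=\langle X_{n_1}\cdots X_{n_s}\rangle
\end{equation}
is the frequency of the motif with branches of lengths $n_1,\dots,n_s$ leaving a common root. Because $X_0\equiv1$, zeros can be deleted from the index of a moment, and $\mu_{0,\dots,0}=1$.

Column $j$ of $\bP$ has sum $\sum_n g^nX_n(j)$. Averaging Eq.~\eqref{E:prop} thus gives the path expansion of~\cite{Pernice,Trousdale,Hu14},
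\begin{equation}\label{E:paths}
\frac{\langle\bS_{y[k]}\rangle}{S_{x[k]}}=\frac1{N^{k-1}}\sum_{n_1,\dots,n_k\ge0}g^{|\bn|}\mu_\bn,
\qquad |\bn|=n_1+\dots+n_k.
\end{equation}
Stability makes this series, and its subseries $\sum_n g^n\mu_n$, absolutely convergent.

\section{Motif cumulants and pairwise coherence}\label{S:pairs}

The idea is easiest to see with two branches. Let $\Comp(n)$ be the set of compositions of $n$, that is, lists of positive integers with sum $n$. The set $\Comp(0)$ contains only the empty list, and empty products equal $1$. The motif cumulants $\kappa_n$ and $\kappa_{n,m}$, for $n,m\ge1$, are defined recursively by~\cite{Hu14}
\begin{align}
\mu_n&=\sum_{(a_1,\dots,a_t)\in\Comp(n)}\ \prod_{j=1}^t\kappa_{a_j},\label{E:def1}\\
\mu_{n,m}&=\sum_{\substack{(a_1,\dots,a_t)\in\Comp(n)\\(b_1,\dots,b_u)\in\Comp(m)}}
\big(\kappa_{a_1,b_1}+\kappa_{a_1}\kappa_{b_1}\big)\prod_{j=2}^t\kappa_{a_j}\prod_{j=2}^u\kappa_{b_j}.\label{E:def2}
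\end{align}
Each composition breaks a branch into pieces, the first of which touches the root. Note that Eq.~\eqref{E:def1} also holds for $n=0$.

\begin{theorem}[{\cite[Theorem III.1]{Hu14}}]\label{T:pairs}
If the network is stable and the two series below converge absolutely, then
\begin{equation}\label{E:pairs}
\frac{\langle\bS_{y[2]}\rangle}{S_{x[2]}}
=\frac1N\Big(1-\sum_{n\ge1}g^n\kappa_n\Big)^{-2}\Big(1+\sum_{n,m\ge1}g^{n+m}\kappa_{n,m}\Big).
\end{equation}
\end{theorem}

To see this, cut each branch after its first piece. By Eq.~\eqref{E:def1}, the pieces beyond the cut sum to a chain moment. Hence, for $n,m\ge1$,
\[
\mu_n=\sum_{a=1}^n\kappa_a\,\mu_{n-a},\qquad
\mu_{n,m}=\mu_n\mu_m+\sum_{a=1}^n\sum_{b=1}^m\kappa_{a,b}\,\mu_{n-a}\,\mu_{m-b}.
\]
The second identity remains true when $n$ or $m$ is zero, since the double sum is then empty. Now weight by powers of $g$ and sum. With $R=\sum_{n\ge0}g^n\mu_n$, the first identity gives $R-1=R\sum g^n\kappa_n$. The second shows that the series in Eq.~\eqref{E:paths} equals $R^2(1+\sum g^{n+m}\kappa_{n,m})$. This proves Eq.~\eqref{E:pairs}.

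Convergence is left implicit in the original statement of this theorem. Nothing is lost by asking for absolute convergence: by Proposition~\ref{P:root}(b) below, it holds in a stable network whenever the first series in Eq.~\eqref{E:pairs} converges at all.

\section{Correlations of any order}

\subsection{The resumming theorem}

With more branches, the first pieces can be grouped at the root in more ways. Let $\Part(s)$ be the set of partitions of $\{1,\dots,s\}$. For positive $n_1,\dots,n_s$, the relation that defines motif cumulants in~\cite{Hu14} is
\begin{equation}\label{E:def}
\mu_{n_1,\dots,n_s}=\sum_{\pi_1,\dots,\pi_s}\Big(\prod_{i=1}^s\prod_{j=2}^{t_i}\kappa_{a^i_j}\Big)
\sum_{\chi\in\Part(s)}\ \prod_{B\in\chi}\kappa_{(a^i_1)_{i\in B}},
\end{equation}
where $\pi_i=(a^i_1,\dots,a^i_{t_i})$ runs over $\Comp(n_i)$. Eqs.~\eqref{E:def1} and~\eqref{E:def2} are the cases $s=1,2$. The theorem concerns any two arrays related in this way, whether or not they come from a graph.

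\begin{theorem}\label{T:main}
Let the complex arrays $\mu$ and $\kappa$ satisfy Eq.~\eqref{E:def} for $1\le s\le k$. Extend $\mu$ to nonnegative indices by deleting zeros, with $\mu_{0,\dots,0}=1$. Suppose that
\[
R=\sum_{n\ge0}\mu_n\qquad\text{and}\qquad K_s=\sum_{n_1,\dots,n_s\ge1}\kappa_{n_1,\dots,n_s}\quad(1\le s\le k)
\]
converge absolutely. Then $K_1\ne1$, and
\begin{equation}\label{E:main}
\sum_{n_1,\dots,n_k\ge0}\mu_{n_1,\dots,n_k}=(1-K_1)^{-k}\sum_{\chi\in\Part(k)}\ \prod_{B\in\chi,\ |B|>1}K_{|B|},
\end{equation}
where the series on the left converges absolutely.
\end{theorem}

The proof, in Appendix~\ref{A:main}, is the argument of Sec.~\ref{S:pairs} applied to each block of $\chi$.

A term on the right of Eq.~\eqref{E:main} depends only on the block sizes of $\chi$. The sum over $\chi$ is therefore $\sum_\pi f(\pi)\prod_{s\in\pi,\,s>1}K_s$, where $\pi$ runs over partitions of the integer $k$, and the Fa\`a di Bruno coefficient $f(\pi)$ counts the set partitions with block sizes $\pi$. This is the form given in~\cite[Theorem~V.1]{Hu14}. There it is assumed that all series converge absolutely, which includes $R$ as a subseries of the left side, and also that $|K_1|<1$. Theorem~\ref{T:main} thus contains the original statement.

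To return to dynamics, note that Eq.~\eqref{E:def} is preserved when $\mu_\bn$ and $\kappa_\bn$ are both multiplied by $g^{|\bn|}$. Put $K_s(g)=\sum_{n_1,\dots,n_s\ge1}g^{|\bn|}\kappa_\bn$. For a stable network in which these series converge absolutely for $s\le k$, Eqs.~\eqref{E:paths} and~\eqref{E:main} give
\begin{equation}\label{E:hoc}
\frac{\langle\bS_{y[k]}\rangle}{S_{x[k]}}=\frac1{N^{k-1}}\big(1-K_1(g)\big)^{-k}\sum_{\chi\in\Part(k)}\ \prod_{B\in\chi,\ |B|>1}K_{|B|}(g).
\end{equation}

\subsection{Why the formula has this form, and when it applies}

The next result is not used in the proof of Theorem~\ref{T:main}, but it explains the answer and simplifies the convergence assumptions for graphs. View a vector as a random variable, by evaluating it at a uniformly chosen node. The ordinary joint cumulants of such variables are the multilinear forms determined by~\cite{LS}
\begin{equation}\label{E:classical}
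\langle Z_1\cdots Z_s\rangle=\sum_{\chi\in\Part(s)}\ \prod_{B\in\chi}\cum(Z_i:i\in B).
\end{equation}
Let $\one$ be the vector of ones, and set
\[
\bT=(\bW^0)^T/N,\qquad \bTh=\bI-\one\one^T/N,\qquad Y_n=(\bT\bTh)^{n-1}\bT\one\quad(n\ge1).
\]

\begin{proposition}\label{P:root}
(a) The motif cumulants of a graph are $\kappa_{n_1,\dots,n_s}=\cum(Y_{n_1},\dots,Y_{n_s})$.

(b) If the network is stable and $\sum_n g^n\kappa_n$ converges, then every $K_s(g)$ converges absolutely. In particular, this holds for a stable network with $\Psi(\At\bW\bTh)<1$.
\end{proposition}

The proof is in Appendix~\ref{A:root}. For $s=1,2$, part (a) restates the matrix expressions of~\cite{Hu13,Hu14}. The interpretation of $\kappa_{1,1}$ as a scaled variance of the out-degree appears in~\cite{Zhao,Hu13}.

Under the assumptions of (b), let $X=\sum_{n\ge0}g^nX_n$ be the vector of column sums of $\bP$, and let $Y=\sum_{n\ge1}g^nY_n$. Summing Eq.~\eqref{E:XY} below gives $X=\one+\langle X\rangle Y$, and so
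\[
X=\frac{\one+\bTh Y}{1-K_1(g)}.
\]
The numerator has mean $1$ and higher cumulants $K_2(g),K_3(g),\dots$. Thus Eq.~\eqref{E:hoc} is the ordinary expansion of the moment $\langle X^k\rangle$ in cumulants.

Removing the condition $|K_1|<1$ admits new networks. Let each node in one half of a network project to every node in the other half, with no further edges, and take $g=-3$. The network is stable because $\bW^2=0$. Here $Y_1$ takes the values $1/2$ and $0$ on the two halves, and $Y_n=(-1/4)^{n-1}Y_1$. Hence $K_1(g)=-3$, $K_2(g)=9$ and $K_3(g)=0$. At third order the formula gives $\langle X^3\rangle=(1+3\cdot9)/4^3=7/16$. This agrees with direct calculation, as $X$ takes the values $-1/2$ and $1$.

\section{Networks with subpopulations}

Now divide the nodes into populations $V_1,\dots,V_b$ of sizes $N_1,\dots,N_b$, and let $\bE=\mathrm{diag}(N_1/N,\dots,N_b/N)$. The frequencies of motifs with root in $V_\beta$ form a tensor $\mu^\beta_\bn$, with one index for the population at the end of each branch:
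\begin{equation}\label{E:submoment}
(\mu^\beta_\bn)_{\alpha_1\cdots\alpha_s}=\frac1{N_\beta}\sum_{j\in V_\beta}\prod_{l=1}^s
\Big(\frac{N^{1-n_l}}{N_{\alpha_l}}\sum_{i\in V_{\alpha_l}}\big((\bW^0)^{n_l}\big)_{ij}\Big).
\end{equation}
The subpopulation cumulants $\kappa^\beta_\bn$ are defined, for positive indices, by the analog of Eq.~\eqref{E:def}:
\begin{equation}\label{E:subdef}
\mu^\beta_\bn=\sum_{\pi_1,\dots,\pi_s}\Big(\bigotimes_{i=1}^s\prod_{j=2}^{t_i}\big(\bka_{a^i_j}\bE\big)\Big)
\sum_{\chi\in\Part(s)}\ \bigotimes_{B\in\chi}\kappa^\beta_{(a^i_1)_{i\in B}}.
\end{equation}
Here $\bka_n$ is the $b\times b$ matrix with columns $\kappa^\beta_n$, and the factor belonging to a block $B$ occupies the tensor positions in $B$. This is the relation of~\cite[Sec.~IV and Appendix~G]{Hu14}, written before averaging over the population of the root. Let $\langle\cdot\rangle_{\rm pop}$ denote the tensor of averages over $V_{\alpha_1}\times\dots\times V_{\alpha_k}$.

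\begin{corollary}\label{C:sub}
Suppose that the network is stable, and that $K^\beta_s=\sum_{n_1,\dots,n_s\ge1}g^{|\bn|}\kappa^\beta_\bn$ converges absolutely for all $\beta$ and $1\le s\le k$. Let $\bK=\sum_{n\ge1}g^n\bka_n$. Then $\bI-\bK\bE$ is invertible, and
\begin{equation}\label{E:sub}
\frac{\langle\bS_{y[k]}\rangle_{\rm pop}}{S_{x[k]}}
=\frac1{N^{k-1}}\big[(\bI-\bK\bE)^{-1}\big]^{\otimes k}\sum_{\beta=1}^b\frac{N_\beta}N\sum_{\chi\in\Part(k)}\ \bigotimes_{B\in\chi}L^\beta_{|B|},
\end{equation}
where $L^\beta_1$ is column $\beta$ of $\bE^{-1}$, and $L^\beta_s=K^\beta_s$ for $s>1$.
\end{corollary}

Appendix~\ref{A:sub} gives the details. For $k=2$, the right side of Eq.~\eqref{E:sub} is
\[
\frac1N(\bI-\bK\bE)^{-1}\Big(\bE^{-1}+\sum_\beta\frac{N_\beta}NK_2^\beta\Big)(\bI-\bE\bK^T)^{-1},
\]
which recovers~\cite[Corollary~IV.1]{Hu14}.

\section{Conclusion}

The resumming theorem follows from a finite identity in which ungrouped branches appear as chain moments. That identity holds for all branch lengths, including zero, so a single multiplication of absolutely convergent series completes the proof. The same steps apply at every order and for any number of populations.

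The consequences for dynamics rest on Eq.~\eqref{E:prop}. As in~\cite{Hu14}, they do not cover higher order correlations of interacting point processes, which involve trees that also branch away from the root~\cite{JHR}. It would be interesting to know whether cutting such trees at each branch point leads to an equally short argument.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of the resumming theorem}\label{A:main}

\begin{proof}[Proof of Theorem~\ref{T:main}]
For a list $\bn$ of $s\le k$ nonnegative integers, write $\bn_B=(n_i)_{i\in B}$ and define
\[
c_\bn=\sum_{a_1=1}^{n_1}\cdots\sum_{a_s=1}^{n_s}\kappa_{a_1,\dots,a_s}\,\mu_{n_1-a_1}\cdots\mu_{n_s-a_s}.
\]
This is zero if some $n_i=0$. Multiplying out the series $K_s$ and $s$ copies of $R$ gives, with absolute convergence,
\begin{equation}\label{E:cauchy}
\sum_{n_1,\dots,n_s\ge0}c_\bn=K_sR^s.
\end{equation}

In Eq.~\eqref{E:def}, fix $\chi$ and the first part $a_i$ of each $\pi_i$. The rest of $\pi_i$ is an arbitrary composition of $n_i-a_i$, and summing over it gives $\mu_{n_i-a_i}$ by Eq.~\eqref{E:def1}. The sum over the $a_i$ then factors over the blocks of $\chi$, so
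\begin{equation}\label{E:cut}
\mu_\bn=\sum_{\chi\in\Part(s)}\ \prod_{B\in\chi}c_{\bn_B}\qquad(n_1,\dots,n_s\ge1).
\end{equation}
For $s=1$ this says that $\mu_n=c_n$ when $n\ge1$. Substituting this for the singleton blocks yields
\begin{equation}\label{E:key}
\mu_\bn=\sum_{\chi\in\Part(s)}\ \prod_{\{i\}\in\chi}\mu_{n_i}\prod_{B\in\chi,\ |B|>1}c_{\bn_B}.
\end{equation}
\emph{Eq.~\eqref{E:key} holds for all nonnegative $\bn$.} Indeed, if $n_i=0$, then only partitions with $\{i\}$ as a block contribute, and this block gives the factor $\mu_0=1$. So deleting $n_i$ changes neither side.

Now take $s=k$ and sum Eq.~\eqref{E:key} over all $n_1,\dots,n_k\ge0$. Each singleton gives $R$, and each larger block gives $K_{|B|}R^{|B|}$ by Eq.~\eqref{E:cauchy}. Hence, with absolute convergence,
\[
\sum_{n_1,\dots,n_k\ge0}\mu_\bn=R^k\sum_{\chi\in\Part(k)}\ \prod_{B\in\chi,\ |B|>1}K_{|B|}.
\]
Finally, summing $\mu_n=c_n$ over $n\ge1$ gives $R-1=K_1R$. Thus $K_1\neq1$ and $R=(1-K_1)^{-1}$.
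\end{proof}

\subsection{Motif cumulants as ordinary cumulants}\label{A:root}

\begin{proof}[Proof of Proposition~\ref{P:root}]
(a) We have $X_n=\bT^n\one$ and $\bTh X_n=X_n-\mu_n\one$. Hence $X_1=Y_1$ and $X_{n+1}=\mu_nY_1+\bT\bTh X_n$. By induction,
\begin{equation}\label{E:XY}
X_n=\sum_{a=1}^n\mu_{n-a}Y_a\qquad(n\ge1).
\end{equation}
Insert this into Eq.~\eqref{E:moment} and apply Eq.~\eqref{E:classical}. The result is Eq.~\eqref{E:cut}, with each $\kappa_{\ba_B}$ replaced by $\cum(Y_{a_i}:i\in B)$. But Eq.~\eqref{E:cut} determines $\kappa$ from $\mu$ by induction on $|\bn|$: its right side is $\kappa_\bn$ plus terms involving only moments and cumulants with smaller index sum. The two arrays therefore agree.

(b) By (a), $g^n\kappa_n=\langle(g\bT\bTh)^{n-1}g\bT\one\rangle$. Since $g\bT\bTh=(\bTh\At\bW)^T$ has the same spectral radius as $\At\bW\bTh$, the condition $\Psi(\At\bW\bTh)<1$ implies that $\sum g^n\kappa_n$ converges.

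Now assume only stability and the convergence of this series. By the Cayley--Hamilton theorem, the sequence $(g^n\kappa_n)$ and its left shifts span a finite-dimensional space, and every sequence in this space tends to zero. An eigenvector of the shift is a geometric sequence, so all eigenvalues of the shift on this space have modulus less than one. Hence $\sum|g^n\kappa_n|<\infty$.

Next, $Y_{n+1}=\bT Y_n-\kappa_nX_1$, so by induction $Y_n=X_n-\sum_{a=1}^{n-1}\kappa_aX_{n-a}$. Using stability,
\[
\sum_{n\ge1}\|g^nY_n\|\le\Big(1+\sum_{a\ge1}|g^a\kappa_a|\Big)\sum_{n\ge1}\|g^nX_n\|<\infty.
\]
A multilinear form on a finite-dimensional space is bounded. So (a) gives $|g^{|\bn|}\kappa_\bn|\le C_s\prod_i\|g^{n_i}Y_{n_i}\|$ for some constant $C_s$, and this bound is summable.
\end{proof}

\subsection{Proof of the subpopulation formula}\label{A:sub}

\begin{proof}[Proof of Corollary~\ref{C:sub}]
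We repeat the steps of Appendix~\ref{A:main}, after absorbing $g^{|\bn|}$ into each moment and cumulant. Let $\bmu_n$ be the matrix with columns $\mu^\beta_n$, so that $\bmu_0=\bE^{-1}$. The series $\bR=\sum_{n\ge0}\bmu_n\bE$ converges absolutely by stability. Define
\[
c^\beta_\bn=\sum_{a_1=1}^{n_1}\cdots\sum_{a_s=1}^{n_s}\Big(\bigotimes_{i=1}^s\bmu_{n_i-a_i}\bE\Big)\kappa^\beta_\ba,
\qquad\text{so that}\qquad
\sum_{n_1,\dots,n_s\ge0}c^\beta_\bn=\bR^{\otimes s}K^\beta_s.
\]
By the case $s=1$ of Eq.~\eqref{E:subdef}, the sum of $\bka_{r_1}\bE\cdots\bka_{r_t}\bE$ over $(r_1,\dots,r_t)\in\Comp(r)$ is $\bmu_r\bE$. This is also true for $r=0$. Fixing the first parts in Eq.~\eqref{E:subdef} therefore gives $\mu^\beta_n=c^\beta_n$ for $n\ge1$, and then
\[
\mu^\beta_\bn=\sum_{\chi\in\Part(s)}\Big(\bigotimes_{\{i\}\in\chi}\mu^\beta_{n_i}\Big)\otimes\Big(\bigotimes_{B\in\chi,\ |B|>1}c^\beta_{\bn_B}\Big).
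\]
This identity extends to nonnegative $\bn$, because an index $n_i=0$ inserts the factor $\mu_0^\beta$ in position $i$ on both sides. On the left this follows from Eq.~\eqref{E:submoment}, and on the right from the vanishing of $c^\beta_{\bn_B}$ when $i\in B$.

Take $s=k$ and sum over $\bn$. Since $\sum_{n\ge0}\mu^\beta_n=\bR L_1^\beta$, we obtain
\[
\sum_{n_1,\dots,n_k\ge0}\mu^\beta_\bn=\bR^{\otimes k}\sum_{\chi\in\Part(k)}\ \bigotimes_{B\in\chi}L^\beta_{|B|}.
\]
Summing $\mu^\beta_n=c^\beta_n$ over $n\ge1$ gives $\bR-\bI=\bR\bK\bE$, so $\bR=(\bI-\bK\bE)^{-1}$. Finally, expanding $\bP$ in Eq.~\eqref{E:prop} and averaging over populations shows that the left side of Eq.~\eqref{E:sub} equals $N^{1-k}\sum_\beta(N_\beta/N)\sum_\bn\mu^\beta_\bn$.
\end{proof}

\end{document}
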